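# Failure of norm convergence of a parallel largest-step algorithm for linear split feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the parallel algorithm of Petrot, Suwannaprapa and Dadashi, which computes several Landweber steps and keeps the longest. We ask whether it converges in norm when all constraint sets are closed affine subspaces, as the method of remotest projections does. It need not. Let $L:H_1\to H_2$ be any noncompact bounded linear operator whose adjoint has an infinite-dimensional kernel, and fix any admissible constant step size. Then norm convergence can fail with four subspaces in $H_2$ and no constraint in $H_1$, or with two subspaces in $H_2$ and one in $H_1$. In both examples the longest step is unique at every iteration. On the other hand, for consistent affine problems, norm convergence holds if there is only one set in $H_2$, or if the largest residual is selected instead. For $L$ with closed range, the original rule converges in norm on all consistent affine problems exactly when the range has finite dimension or finite codimension.

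**MSC:** 47J25; 47H09; 65J10

**Keywords:** Split feasibility problem; Norm convergence; Maximal displacement control; Landweber–Kaczmarz method; Products of positive contractions

## 1 Introduction

Let $L:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Given closed convex sets $C_i\subset H_1$ and $D_j\subset H_2$, the multiple-sets split feasibility problem asks for a point of

$$
\mathcal F=\Big(\bigcap_{i=1}^M C_i\Big)\cap L^{-1}\Big(\bigcap_{j=1}^N D_j\Big). \tag{1.1}
$$

We call the problem *consistent* if $\mathcal F\ne\emptyset$, and *affine* if all the sets are closed affine subspaces. Finite systems of linear operator equations are the basic affine example.

Most methods for (1.1) use the Landweber step $x\mapsto x+\lambda L^*(P_{D_j}-I)Lx$ of Byrne's CQ algorithm [1]. Petrot, Suwannaprapa and Dadashi [2] proposed computing all $N$ such steps and keeping the longest, and they proved weak convergence. Related rules that select a remotest operator are studied in [3]. Norm convergence of CQ-type methods under regularity assumptions is treated in [4].

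For general convex sets, Hundal's example [5] rules out norm convergence of projection methods; see [6] for a recent simplification. Subspaces behave better. Cyclic projections onto them converge in norm [7]. So do remotest projections, by an argument of Jones [8] that was extended by Temlyakov [9] and by Borodin and Kopecká [10, 11]. Divergent products of orthogonal projections exist [12–14], but their order is prescribed by the construction, and Jones's theorem shows that greedy selection excludes them.

These results lead to the following question.

*Does the algorithm of [2] converge in norm on every consistent affine problem?*

The question arises from the particular rule in [2]. It maximizes $\|L^*(I-P_{D_j})Lx\|$, which can be much smaller than the residual $\|(I-P_{D_j})Lx\|$.

We show that the answer is negative for every noncompact $L$ with $\dim\ker L^*=\infty$ (Theorem 3.5). The construction gives four self-adjoint firmly nonexpansive linear maps for which always choosing the largest displacement produces an orbit that does not converge in norm. We know of no earlier linear example of this kind. It also shows that the strong convergence assertion in [2, Theorem 3.6] fails even for linear data.

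The proof starts from a quantitative version of the construction in [12–14], carried out with two positive operators whose products are negligible along the orbit. This leaves room to make the two competing step lengths exactly equal. An additional component then breaks each tie in the required direction.

Section 2 contains two auxiliary lemmas, and Sect. 3 constructs the examples. Section 4 proves norm convergence under residual selection and determines when the original rule is reliable, in terms of $N$ and among operators with closed range. Section 5 gives two applications.

## 2 Preliminaries

All Hilbert spaces are real. A *positive* operator is a bounded self-adjoint operator $A$ with $\langle Ax,x\rangle\ge0$ for all $x$. We write $P_C$ for the metric projection onto $C$, and $h\otimes h$ for the operator $x\mapsto\langle x,h\rangle h$.

The first lemma combines the factorization of Douglas [15] with a standard dilation.

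**Lemma 2.1** *Suppose that $\dim\ker L^*=\infty$ and $\lambda>0$. Let $A$ be a positive operator on $H_1$ with separable range and $A\le\lambda L^*L$. Then $A=\lambda L^*(I-P_D)L$ for some closed subspace $D\subset H_2$.*

*Proof* Let $E$ be the closure of the range of $A$. Since $\|A^{1/2}x\|\le\sqrt\lambda\|Lx\|$, there is a linear contraction $U:H_2\to E$ that vanishes on $\ker L^*$ and satisfies $\sqrt\lambda\,UL=A^{1/2}$. Choose a linear isometry $J:E\to\ker L^*$. Then
$$V=U^*+J(I-UU^*)^{1/2}$$
is an isometry, and $V^*L=UL$. For $D=(\operatorname{ran}V)^\perp$ we have $I-P_D=VV^*$, which gives the claim. □

The second lemma will break ties. Its proof uses the classical device of convolving infinitely many uniform distributions.

**Lemma 2.2** *Let $\delta>0$, and let $(\sigma_n)_{n\ge0}$ be a sequence in $\{1,2\}$ such that*

$$
\sum_{n\ge1:\ \sigma_n\ne\sigma_{n-1}}n^{-1/2}\le\delta. \tag{2.1}
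$$

*Then there is a Borel function $\phi$ on $[0,2\delta]$, with $|\phi(\xi)|\le e^{4\delta}\xi$, such that $\int_0^{2\delta}e^{-n\xi}\phi(\xi)\,d\xi$ is positive when $\sigma_n=1$ and negative when $\sigma_n=2$.*

*Proof* Let $n_1<n_2<\cdots$ be the indices in (2.1). Put $a_k=n_k^{-1/2}$ and $t_k=n_k-\frac12$. Writing $\nu_a$ for the unit mass at $a$, define the signed measure

$$
\mu_k=a_k^{-1}\mathbf 1_{[0,a_k]}\,d\xi-(a_kt_k)^{-1}(\nu_0-\nu_{a_k}).
$$

Its total variation is at most $1+4a_k$, and

$$
\int e^{-s\xi}\,d\mu_k(\xi)=\Big(1-\frac s{t_k}\Big)\frac{1-e^{-a_ks}}{a_ks}, \tag{2.2}
$$

with value $1$ at $s=0$. The convolutions $\mu_1*\cdots*\mu_k$ are supported in $[0,\delta]$ and have total variation at most $e^{4\delta}$. Let $\mu$ be a weak-star cluster point, or the full convolution if there are finitely many $n_k$.

The Laplace transform of $\mu$ at an integer $n\ge0$ is the product of the numbers (2.2) with $s=n$. No factor vanishes, and the product converges absolutely because $\sum a_k$ and $\sum1/t_k$ are finite. Hence it is nonzero, with sign $(-1)^{\#\{k:\,n_k\le n\}}$.

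Let $\psi(\xi)=\xi\mathbf 1_{[0,\delta]}(\xi)$, whose Laplace transform is positive. Take $\phi=\mu*\psi$ if $\sigma_0=1$, and $\phi=-\mu*\psi$ otherwise. □

## 3 Parallel algorithm

For problem (1.1), the algorithm of [2] starts from $x_1\in H_1$ and reads

$$
\begin{cases}
y_{j,n}=x_n+\lambda_nL^*(P_{D_j}-I)Lx_n,\quad j=1,\dots,N,\\
j_n\in\arg\max_j\|y_{j,n}-x_n\|,\qquad y_n=y_{j_n,n},\\
z_{i,n}=P_{C_i}y_n,\quad i=1,\dots,M,\\
i_n\in\arg\max_i\|z_{i,n}-x_n\|,\qquad x_{n+1}=z_{i_n,n}.
\end{cases} \tag{3.1}
$$

We call the step sizes *admissible* if $0<a\le\lambda_n\le b<1/(2\|L\|^2)$. For consistent problems and admissible step sizes, $(x_n)$ converges weakly to a point of $\mathcal F$ [2, Corollary 5.4].

The construction takes four lemmas. The first adapts the rotation argument of Paszkiewicz [12], in the form developed in [13, 14]. We need explicit bounds on its length. A *run* in a product is a maximal string of equal consecutive factors.

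**Lemma 3.1** *Let $K\ge2$ be an integer and $\Gamma=K^{4K(2K+1)}$. Let $X=E\oplus Z$, where $E$ has orthonormal basis $e,e'$ and $\dim Z=K$. Let $p\le q$ be reciprocals of positive integers, and put $Q=qP_Z$. There are a positive operator $\Theta$ on $X$ with $\|\Theta\|\le p$, and a finite product $\Pi$ of the operators $I-\Theta$ and $I-Q$, such that*

(i) *$\|\Pi e-e'\|\le7/K$;*

(ii) *$\Pi$ has at most $\Gamma/p$ factors $I-\Theta$ and at most $\Gamma/q$ factors $I-Q$;*

(iii) *$\Pi$ has at most $\Gamma$ runs, each of length at least $1/q$.*

*Proof* Put $R=K^2$ and $h_k=\cos\frac{k\pi}{2K}\,e+\sin\frac{k\pi}{2K}\,e'$. Let $z_1,\dots,z_K$ be an orthonormal basis of $Z$, and define

$$
F_k=\operatorname{span}\{R^ih_i+z_i:1\le i\le k\},\qquad
\Sigma_k=I_E+\sum_{i=1}^kR^{2i}h_i\otimes h_i .
$$

For $x\in E$ and $u=\Sigma_k^{-1}x$, we have

$$
x-\sum_{i=1}^kR^i\langle u,h_i\rangle(R^ih_i+z_i)=u-\sum_{i=1}^kR^i\langle u,h_i\rangle z_i\in F_k^\perp .
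$$

Therefore $P_EP_{F_k}=I_E-\Sigma_k^{-1}$ on $E$.

Since $\Sigma_k=R^{2k}h_k\otimes h_k+\Sigma_{k-1}$ and $I_E\le\Sigma_{k-1}\le2R^{2k-2}I_E$, the eigenvalues of $\Sigma_k$ satisfy $\tau_+\ge R^{2k}$ and $1\le\tau_-\le2R^{2k-2}$. A unit eigenvector $v$ for $\tau_-$ satisfies $R^{2k}\langle v,h_k\rangle^2\le\tau_-$. Thus the eigenprojection for $\tau_+$ is within $\sqrt2/R$ of $h_k\otimes h_k$.

For $r_k=R^{2k-1}$ we have $(1-1/\tau_+)^{r_k}\ge1-1/R$ and $(1-1/\tau_-)^{r_k}\le e^{-R/2}\le2/R$. Hence

$$
\big\|(P_EP_{F_k})^{r_k}|_E-h_k\otimes h_k\big\|\le4/R .
$$

The product $\Omega=(P_EP_{F_K})^{r_K}\cdots(P_EP_{F_1})^{r_1}$ has at most $R^{2K}$ factors, and

$$
\|\Omega e-e'\|\le\frac{4K}{R}+1-\cos^K\frac{\pi}{2K}\le\frac6K .
$$

Now put $\Lambda=R^{2K+1}$, $p_k=p\Lambda^{2(k-K)}$, $F_{K+1}=X$ and

$$
\Theta=\sum_{k=1}^Kp_k(P_{F_{k+1}}-P_{F_k}).
$$

The eigenvalues of $\Theta$ are at most $p_k/\Lambda^2$ on $F_k$, and lie in $[p_k,1]$ on $F_k^\perp$. Consequently

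$$
\|(I-\Theta)^{\Lambda/p_k}-P_{F_k}\|\le1/\Lambda,\qquad \|(I-Q)^{\Lambda/q}-P_E\|\le1/\Lambda .
$$

Obtain $\Pi$ by replacing each projection in $\Omega$ with the corresponding power. All factors are contractions, so $\|\Pi-\Omega\|\le R^{2K}/\Lambda\le1/K$. This proves (i). Since $\Gamma=\Lambda^{2K}$, counting the factors gives (ii) and (iii). □

We next join these rotations, separating odd and even stages as in [12–14]. Property (iii) below is the additional estimate on which the rest of the proof depends.

**Lemma 3.2** *For every $\delta>0$ there are positive operators $B_1,B_2$ of norm at most $\delta$ on a separable Hilbert space $X$, a sequence $(\sigma_n)_{n\ge0}$ satisfying (2.1), and vectors $u_n\in X$ such that*

(i) *$(u_n)$ has an orthonormal subsequence;*

(ii) *$\sum_n\|u_{n+1}-(I-B_{\sigma_n})u_n\|\le\delta$;*

(iii) *$\sum_n\sum_{i,k=1}^2\|B_iB_ku_n\|\le\delta$.*

*Proof* Put $\omega_m=2^{-\lfloor1.1^m\rfloor}$, and fix a large integer $m_0$. Let $X$ be the orthogonal sum, over $m\ge m_0$, of lines spanned by unit vectors $e_m$ and spaces $Z_m$ of dimension $m^2$. Apply Lemma 3.1 in
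$$X_m=\operatorname{span}\{e_m,e_{m+1}\}\oplus Z_m$$
with $e=e_m$, $e'=e_{m+1}$, $K=m^2$, $p=\omega_{m+2}$ and $q=\omega_m$. This gives $\Theta_m,Q_m,\Pi_m,\Gamma_m$, where $\log\Gamma_m=O(m^4\log m)$. Extend $\Theta_m$ and $Q_m$ by zero on $X_m^\perp$, and set

$$
B_1=\sum_{m\text{ odd}}\Theta_m+\sum_{m\text{ even}}Q_m,\qquad
B_2=\sum_{m\text{ even}}\Theta_m+\sum_{m\text{ odd}}Q_m .
$$

Both norms are at most $\sum_{m\ge m_0}\omega_m$.

Divide the times $n\ge0$ into consecutive stages $m=m_0,m_0+1,\dots$. Stage $m$ has one time for each factor of $\Pi_m$, in order of application. Let $\sigma_n$ be the index of the sum containing the operator $\Theta_m$ or $Q_m$ used at time $n$. Put $u_n=e_m$ at the first time of stage $m$, and obtain the other vectors of that stage by applying the successive factors. Then $u_n\in X_m$ and $\|u_n\|\le1$ throughout the stage, and (i) holds.

We have $X_m\perp X_l$ for $|l-m|\ge2$, and $X_m\perp Z_l$ for $l\ne m$. Thus $B_{\sigma_n}u_n=\Theta_mu_n$ at a $\Theta_m$-step. At a $Q_m$-step,

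$$
\|B_{\sigma_n}u_n-Q_mu_n\|=\|(\Theta_{m-1}+\Theta_{m+1})u_n\|\le2\omega_{m+1},
$$

where $\Theta_{m_0-1}=0$.

In computing $B_iB_ku_n$, at most three summands of $B_k$ and five summands of $B_i$ contribute. All have index at least $m-2$, so $\|B_iB_ku_n\|\le15\omega_{m-2}^2$. Also, $\sigma_n$ changes only when a run has been completed, and every run of stage $m$ has length at least $1/\omega_m$.

The contributions of stage $m$ to the sums in (ii), (iii) and (2.1) are therefore at most

$$
\frac7{m^2}+2\Gamma_m\frac{\omega_{m+1}}{\omega_m},\qquad
120\,\Gamma_m\frac{\omega_{m-2}^2}{\omega_{m+2}},\qquad
\Gamma_m\,\omega_m^{1/2},
$$

respectively. Since $1.1^4<2$ and $\log\Gamma_m$ grows polynomially, all three are summable in $m$. It remains to take $m_0$ large enough. □

The next lemma makes the order $(\sigma_n)$ result from comparing two quadratic forms.

**Lemma 3.3** *Let $0<\kappa\le\frac14$, $0\le c\le1/\kappa$ and $0<\varepsilon\le\kappa/4$. There are separable Hilbert spaces $Y,W$, positive operators $S_1,S_2$ on $Y$, and bounded operators $G,G_1,G_2:Y\to W$ with the following properties. For $j=1,2$ and $x\in Y$,*

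$$
\|G\|\le\varepsilon,\quad G_j^*G_j\le\kappa S_j,\quad
\|S_jx\|\le2\varepsilon\|Gx\|,\quad \|G_jx-Gx\|\le2\varepsilon\|Gx\|. \tag{3.2}
$$

*Put*

$$
V_j=G_j(I-S_j)^{-1},\quad U_j=(I-cV_j^*V_j)(I-S_j),\quad \Phi_j(x)=\|S_jx\|^2+\|G_jx\|^2 .
$$

*Then there is an orbit $w_{n+1}=U_{\sigma_n}w_n$, $n\ge0$, that does not converge in norm and satisfies*

$$
\Phi_{\sigma_n}(w_n)>\Phi_{3-\sigma_n}(w_n)\quad\text{for all }n. \tag{3.3}
$$

*Proof* Conditions (3.2) imply $\|S_j\|\le2\varepsilon^2$ and $\|V_j\|\le2\varepsilon$, so each $U_j$ will be a contraction. Take the data of Lemma 3.2, with $\delta\le1$ sufficiently small in terms of $\kappa$ and $\varepsilon$. Let $\phi$ be given by Lemma 2.2. Put
$$X'=L^2(0,2\delta),\qquad Y=X\oplus X',\qquad W=X^3\oplus X'.$$
We define the operators on each summand and take direct sums.

*The summand $X$.* Set

$$
Gx=\varepsilon^{-1}(B_1x,B_2x,0),\qquad S_j=B_j+\frac4\kappa G^*G,\qquad G_jx=Gx+(0,0,S_{3-j}x).
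$$

For small $\delta$ we have $\|G\|\le\kappa\varepsilon/4$. Hence $\|S_jx\|\le2\varepsilon\|Gx\|$ and $G_j^*G_j\le4G^*G\le\kappa S_j$, and (3.2) holds. Moreover,

$$
\Phi_1(x)=\|S_1x\|^2+\|S_2x\|^2+\|Gx\|^2=\Phi_2(x),\qquad x\in X. \tag{3.4}
$$

On $X$ we also have

$$
U_j-(I-B_j)=-\frac4\kappa G^*G-c(I-S_j)^{-1}\big(G^*G+S_{3-j}^2\big).
$$

Both $G^*G$ and $S_{3-j}^2$ are polynomials in $B_1,B_2$ whose monomials have degree at least two. Their coefficients depend only on $\kappa$ and $\varepsilon$. Thus

$$
\|U_jx-(I-B_j)x\|\le C\sum_{i,k}\|B_iB_kx\|,\qquad x\in X, \tag{3.5}
$$

with $C$ independent of $\delta$.

*The summand $X'$.* Let $G,S_j,G_j$ be multiplication by the functions $g,s_j,g_j$, where

$$
g=\frac\kappa4\sqrt\xi,\qquad v_1=g(1+\varepsilon\operatorname{sgn}\phi),\qquad v_2=g(1-\varepsilon\operatorname{sgn}\phi),
$$

$$
s_j=1-\frac{e^{-\xi/2}}{1-cv_j^2},\qquad g_j=v_j(1-s_j).
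$$

Then $V_j$ is multiplication by $v_j$, and both $U_1$ and $U_2$ are multiplication by $e^{-\xi/2}$.

We have $cv_j^2\le\xi/16$ and $s_j=\xi/2-cv_j^2+O(\xi^2)$, with an absolute constant. For small $\delta$ it follows that
$$\xi/4\le s_j\le\xi\le2\varepsilon g,\qquad g\le\varepsilon,\qquad |g_j-g|\le2\varepsilon g,\qquad g_j^2\le\kappa^2\xi/4\le\kappa s_j.$$
This proves (3.2) on $X'$. Furthermore,

$$
d:=s_1^2+g_1^2-s_2^2-g_2^2=\frac{\varepsilon\kappa^2}{4}\,\xi\operatorname{sgn}\phi+O(\xi^2).
$$

For small $\delta$, wherever $\phi\ne0$, the function $d$ has the sign of $\phi$ and $|d|\ge\varepsilon\kappa^2\xi/8$. Define $\chi=(\phi/d)^{1/2}$ there and $\chi=0$ elsewhere. Since $|\phi(\xi)|\le e^{4\delta}\xi$, the function $\chi$ is bounded and belongs to $X'$.

*The orbit.* Start from $w_0=(u_0,\chi)$. The $X'$-component of $w_n$ is $e^{-n\xi/2}\chi$. By (3.4),

$$
\Phi_1(w_n)-\Phi_2(w_n)=\int_0^{2\delta}e^{-n\xi}\phi(\xi)\,d\xi ,
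$$

so Lemma 2.2 gives (3.3).

Because the $U_j$ are contractions, (3.5) and Lemma 3.2(ii), (iii) show that the $X$-component of $w_n$ stays within $(1+C)\delta$ of $u_n$. We may assume that $(1+C)\delta\le\frac12$. Distinct orthonormal vectors are at distance $\sqrt2$, so $(w_n)$ is not a Cauchy sequence. □

We now realize $\Phi_1$ and $\Phi_2$ as squared step lengths.

**Lemma 3.4** *Let $0<\kappa\le\frac14$.*

(i) *There are positive operators $A_1,\dots,A_5$ on a separable Hilbert space $H$, with $A_j\le A_5\le2\kappa I$, and an orbit $x_{n+1}=(I-A_{j_n})x_n$ that does not converge in norm. At every step, $j_n$ is the unique maximizer of $\|A_jx_n\|$, and $j_n\ne5$.*

(ii) *There are positive operators $A_1,A_2\le2\kappa I$ on a separable Hilbert space $H$, a closed subspace $Y$, and an orbit $x_{n+1}=P_Y(I-A_{j_n})x_n$ that does not converge in norm. At every step, $j_n$ is the unique maximizer of $\|A_jx_n\|$.*

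*Proof* (i) Apply Lemma 3.3 with $c=1/\kappa-1$ and a small $\varepsilon$. All implied constants below depend only on $\kappa$. Let $H=Y\oplus W^2$, and define isometries $J_1,J_2:W\to W^2$ by
$$J_1w=(w,0),\qquad J_2w=\big(\tfrac12w,\tfrac{\sqrt3}2w\big).$$
For $j=1,2$, $x\in Y$ and $f\in W^2$, put

$$
\begin{aligned}
A_j(x,f)&=\big(S_jx+G_j^*J_j^*f,\ J_jG_jx+\kappa f\big),\\
A_{j+2}(x,f)&=\kappa\big(-cV_j^*J_j^*h,\ h\big),\qquad h=f-cJ_jV_jx,\\
A_5(x,f)&=\Big(2\sum_{i=1}^2(S_i+\kappa c^2V_i^*V_i)x,\ 2\kappa f\Big).
\end{aligned}
$$

These operators are self-adjoint. By (3.2),
$$2|\langle J_jG_jx,f\rangle|\le\langle S_jx,x\rangle+\kappa\|f\|^2,$$
so $0\le A_j\le A_5$. The quadratic form of $A_{j+2}$ is $\kappa\|f-cJ_jV_jx\|^2$, so $0\le A_{j+2}\le A_5$ as well. For small $\varepsilon$, we have $A_5\le2\kappa I$.

Suppose that the current point is $(x,0)$ with $x=w_n$. Write $j=\sigma_n$, $k=3-j$ and $\gamma=\|Gx\|$. By (3.2) and (3.3), $\gamma>0$. With $y=(I-S_j)x$, we have

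$$
x':=(I-A_j)(x,0)=(y,-J_jG_jx)=(y,-J_jV_jy).
$$

Since $\kappa(1+c)=1$,

$$
(I-A_{j+2})x'=(y-cV_j^*V_jy,\,0)=(w_{n+1},0). \tag{3.6}
$$

We must check that the rule selects these two steps. By (3.2) and the identity $V_i=G_i+V_iS_i$, each of the vectors $G_ix$, $G_iy$, $V_ix$, $V_iy$ is within $O(\varepsilon)\gamma$ of $Gx$, for $i=1,2$. At both $(x,0)$ and $x'$, the $Y$-components of all five steps have norm $O(\varepsilon)\gamma$. Up to errors of the same order, the second components of $A_ix'$, $A_{i+2}x'$ and $A_5x'$ are

$$
(J_i-\kappa J_j)Gx,\qquad-\big(\kappa J_j+(1-\kappa)J_i\big)Gx,\qquad-2\kappa J_jGx .
$$

Using $J_1^*J_2=\frac12I$, we obtain the following step lengths, divided by $\gamma$ and correct up to $O(\varepsilon)$.

| Point | $A_j$ | $A_k$ | $A_{j+2}$ | $A_{k+2}$ | $A_5$ |
|---|---|---|---|---|---|
| $(x,0)$ | $1$ | $1$ | $1-\kappa$ | $1-\kappa$ | $0$ |
| $x'$ | $1-\kappa$ | $\sqrt{1-\kappa+\kappa^2}$ | $1$ | $\sqrt{1-\kappa+\kappa^2}$ | $2\kappa$ |

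For small $\varepsilon$, only $j$ and $k$ can be selected at $(x,0)$. Since $\|A_i(x,0)\|^2=\Phi_i(x)$ exactly for $i=1,2$, inequality (3.3) makes $j$ the unique choice. At $x'$, the unique choice is $j+2$.

Starting from $x_1=(w_0,0)$, equation (3.6) now gives $x_{2n+1}=(w_n,0)$ for every $n$. This proves (i).

(ii) Apply Lemma 3.3 with $c=0$, and define $H,A_1,A_2$ by the same formulas. The same estimates give $0\le A_j\le2\kappa I$. Identifying $Y$ with $Y\oplus\{0\}$, we have
$$P_Y(I-A_j)(x,0)=(U_jx,0),\qquad \|A_j(x,0)\|^2=\Phi_j(x).$$
By (3.3), $x_{n+1}=(w_n,0)$ is the required orbit. □

We can now answer the question of the introduction.

**Theorem 3.5** *Let $L:H_1\to H_2$ be a noncompact bounded linear operator with $\dim\ker L^*=\infty$, and let $\lambda_n\equiv\lambda\in(0,1/(2\|L\|^2))$. In each of the cases*

(a) *$M=1$, $C_1=H_1$, $N=4$;*

(b) *$M=1$, $N=2$,*

*one can choose the sets in (1.1) to be closed linear subspaces, and choose $x_1$, so that the sequence generated by (3.1) converges weakly but not in norm. The maximizing index is unique at every iteration.*

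*Proof* Since $L$ is not compact, for some $\eta>0$ the spectral subspace of $L^*L$ corresponding to $[\eta,\infty)$ is infinite-dimensional. Apply Lemma 3.4 with $\kappa=\min\{1/4,\lambda\eta/2\}$, using part (i) for (a) and part (ii) for (b).

Embed $H$ isometrically in this spectral subspace, and extend each $A_j$ by zero. Then
$$A_j\le2\kappa P_H\le\lambda L^*L.$$
Lemma 2.1 gives closed subspaces $D_j$ with $A_j=\lambda L^*(I-P_{D_j})L$, so that $y_{j,n}-x_n=-A_jx_n$.

In case (a), omit the index $5$, which is never selected. In case (b), take $C_1=Y$. In either case, (3.1) generates the orbit of Lemma 3.4. Weak convergence follows from [2, Corollary 5.4], since $0\in\mathcal F$. □

### 3.1 A deduced result on semi-compactness

A mapping $T$ is *semi-compact* if every bounded sequence $(v_n)$ with $v_n-Tv_n\to0$ has a norm convergent subsequence. The zero mapping $P_{\{0\}}$ is an example. Theorem 3.6 of [2] asserts norm convergence when one of the mappings on $H_2$ is semi-compact. That hypothesis gives a convergent subsequence of $(Lx_n)$, but it need not give one of $(x_n)$.

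**Corollary 3.6** *There are an operator $L$, an admissible constant step size, and closed linear subspaces $D_1,\dots,D_5$ with $D_5=\{0\}$, such that (3.1), with $M=1$ and $C_1=H_1$, has an orbit that does not converge in norm.*

*Proof* Use Lemma 3.4(i) with $\kappa=1/8$. Put $H_1=H$, $H_2=H\oplus H$, $Lx=(A_5^{1/2}x,0)$ and $\lambda_n=1$. Then $\|L\|^2\le1/4$, $\dim\ker L^*=\infty$ and $A_j\le A_5=L^*L$. Lemma 2.1 provides $D_1,\dots,D_4$, and $D_5=\{0\}$ corresponds to $A_5$. □

## 4 Parallel algorithm with residual selection

Norm convergence is restored by comparing the residuals
$$r_{j,n}=(I-P_{D_j})Lx_n,$$
which (3.1) already computes. Even an occasional, approximate comparison suffices. The proof adapts Jones's argument [8], with a divergence condition of the type used by Temlyakov [9].

**Theorem 4.1** *Let (1.1) be consistent and affine, and let $0<a\le\lambda_n\le b<2/\|L\|^2$. In (3.1), replace the rule for $j_n$ by any choice such that*

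$$
\|r_{j_n,n}\|\ge t\max_j\|r_{j,n}\|\quad\text{for }n\in\mathcal N, \tag{4.1}
$$

*where $t>0$ and $\mathcal N\subset\mathbb N$ satisfies $\sum_{n\in\mathcal N}1/n=\infty$. Then $x_n\to P_{\mathcal F}x_1$ in norm.*

*Proof* After translating by a solution, we may assume that all sets are linear subspaces. Put $r_n=r_{j_n,n}$ and $s_n=y_n-x_{n+1}$. Then

$$
x_n-x_{n+1}=\lambda_nL^*r_n+s_n,\qquad r_n\perp D_{j_n},\qquad s_n\perp C_{i_n}, \tag{4.2}
$$

and

$$
\|x_n\|^2-\|x_{n+1}\|^2\ge a(2-b\|L\|^2)\|r_n\|^2+\|s_n\|^2 .
$$

Hence $\|x_n\|$ decreases to some $\rho\ge0$, and $\varepsilon_n=\|r_n\|+\|s_n\|$ is square summable.

For $m\in\mathcal N$ and all $i,j$, the selection rules give

$$
\operatorname{dist}(Lx_m,D_j)\le\varepsilon_m/t,\qquad
\operatorname{dist}(x_m,C_i)\le\|x_{m+1}-x_m\|\le(1+b\|L\|)\varepsilon_m. \tag{4.3}
$$

By (4.2), it follows that $|\langle x_k-x_{k+1},x_m\rangle|\le C\varepsilon_k\varepsilon_m$ for all $k$. Summation and the Cauchy–Schwarz inequality yield

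$$
|\langle x_n-x_m,x_m\rangle|\le C'\sqrt m\,\varepsilon_m,\qquad n\le m,\ m\in\mathcal N .
$$

Since $\sum_{m\in\mathcal N}1/m=\infty$, there is a sequence $m_l\to\infty$ in $\mathcal N$ with $\sqrt{m_l}\,\varepsilon_{m_l}\to0$. For each fixed $n$,

$$
\|x_n-x_{m_l}\|^2=\|x_n\|^2-\|x_{m_l}\|^2-2\langle x_n-x_{m_l},x_{m_l}\rangle\longrightarrow\|x_n\|^2-\rho^2 .
$$

The triangle inequality now shows that $(x_n)$ is a Cauchy sequence. Its limit belongs to $\mathcal F$ by (4.3). By (4.2), every increment is orthogonal to $\mathcal F$, so the limit is $P_{\mathcal F}x_1$. □

### 4.1 Deduced results for the original rule

**Corollary 4.2** *Let (1.1) be consistent and affine, and let the step sizes be admissible. Algorithm (3.1) converges in norm to $P_{\mathcal F}x_1$ if $N=1$, or if $\operatorname{ran}L+D_j$ is closed for every $j$.*

*Proof* If $N=1$, then (4.1) is immediate. In the other case, translate by a solution. The operator $(I-P_{D_j})L$ has the closed range $(\operatorname{ran}L+D_j)\cap D_j^\perp$. Its adjoint is bounded below on this range and agrees there with $L^*$. Thus, for some $\gamma>0$ and all $j,n$,

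$$
\gamma\|r_{j,n}\|\le\|L^*r_{j,n}\|\le\|L^*r_{j_n,n}\|\le\|L\|\,\|r_{j_n,n}\| .
$$

Theorem 4.1 applies. □

**Corollary 4.3** *Consider (3.1) with arbitrary starting points and admissible step sizes.*

(i) *For fixed $M,N\ge1$, it converges in norm on all consistent affine problems, for all $L$, if and only if $N=1$.*

(ii) *For a fixed nonzero $L$ with closed range, it converges in norm on all consistent affine problems, for all $M,N$, if and only if $\operatorname{ran}L$ has finite dimension or finite codimension.*

*Proof* Sufficiency follows from Corollary 4.2. For (ii), note that a closed subspace of finite dimension or finite codimension has a closed sum with every closed affine subspace.

For necessity in (i), use Theorem 3.5(b), repeating $C_1$ and adding sets $D_j=H_2$ as needed. In (ii), a closed range of infinite dimension and infinite codimension makes $L$ noncompact with $\dim\ker L^*=\infty$, so Theorem 3.5 applies. □

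In particular, norm convergence can fail when $L$ is an isometry.

## 5 Applications

### 5.1 Common fixed points under maximal displacement control

For mappings $T_1,\dots,T_N$, maximal displacement control is the iteration

$$
x_{n+1}=T_{j_n}x_n,\qquad j_n\in\arg\max_j\|T_jx_n-x_n\|. \tag{5.1}
$$

For orthogonal projections it always converges in norm [8, 10]. This does not extend to positive contractions.

**Corollary 5.1** *For every $\eta\in(0,\frac12]$ there are four self-adjoint operators on $\ell^2$, with $(1-\eta)I\le T_j\le I$, such that (5.1) has a uniquely determined orbit that does not converge in norm.*

*Proof* Take $T_j=I-A_j$, $j=1,\dots,4$, from Lemma 3.4(i) with $\kappa=\eta/2$. □

### 5.2 Systems of linear operator equations

Let $L_jx=b_j$, $j=1,\dots,N$, be a consistent system of bounded linear equations in Hilbert spaces, with the $L_j$ not all zero. Consider the Landweber–Kaczmarz iteration

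$$
x_{n+1}=x_n-\lambda L_{j_n}^*(L_{j_n}x_n-b_{j_n}),\qquad 0<\lambda<2\Big/\sum_j\|L_j\|^2 .
$$

**Corollary 5.2** *If $j_n$ maximizes $\|L_jx_n-b_j\|$, the iterates converge in norm to the solution nearest to $x_1$. If $j_n$ maximizes $\|L_j^*(L_jx_n-b_j)\|$, norm convergence can fail for four homogeneous equations.*

*Proof* For the first assertion, apply Theorem 4.1 with $Lx=(L_1x,\dots,L_Nx)$, $D_j=\{y:y_j=b_j\}$, $M=1$ and $C_1=H_1$. For the second, take $L_j=A_j^{1/2}$, $b_j=0$ and $\lambda=1$, using Lemma 3.4(i) with $\kappa=1/8$. □

## 6 Conclusions

Selecting the longest Landweber step does not ensure norm convergence, even for subspaces, constant step sizes and unique selections. Selecting the largest residual does ensure it for consistent affine problems. For such problems, Corollary 4.3 determines exactly which numbers of sets, and which operators with closed range, make the original rule reliable.

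We have not settled the cases of two or three subspaces with no constraint in $H_1$. Theorem 3.5 also does not cover operators with nonclosed range that are compact or have $\dim\ker L^*<\infty$.
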